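\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Efficient Inference in Universal Factor Models\\ with Weak Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

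\begin{document}
\maketitle

\begin{abstract}
In a universal factor model, all conditional quantiles of a panel outcome are linear in the same latent factors. Chen and Feng obtained asymptotically normal estimators when the factors are strong on average over quantile levels and $N\asymp T$. We construct an estimator whose asymptotic variance is never larger than theirs and can be smaller by an arbitrarily large factor. Under regularity conditions, refining the grid of quantile levels makes it attain the local asymptotic minimax bound for a factor when the loadings are known, and for a loading when the factors are known. The factors may be weak at all quantile levels at once. When $N\asymp T$, inference on the factors only requires the sum of squared loadings in each direction to exceed a power of $\log N$, which is sharp up to that power. The limit theory needs only Lipschitz densities, and the estimator is computed by convex programming and linear algebra.
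\end{abstract}

\section{Introduction}

Factor models describe a large panel through a few common shocks. A shock may move the location of the outcomes, their dispersion, or the shape of their distribution, so it can be invisible at the mean or at a given quantile. The \emph{universal factor model} of \citet{CF} covers all these cases:
\begin{equation}\label{eq.model}
Y_{it}=\lambda_i(U_{it})'f_t,\qquad U_{it}\sim\mathrm{Unif}[0,1],\qquad i\le N,\ t\le T.
\end{equation}
Their main result, Theorem 4.2, shows that an inverse density weighted estimator (IDW-UFA) of the factors, loadings and common components is asymptotically normal. It assumes that every factor is strong on average over quantile levels, that $N\asymp T$, and that the densities have sixteen bounded derivatives.

This leaves two questions. The first is how accurately the parameters can be estimated. Inverse density weights simplify the asymptotic expansion, but they give the most weight to the noisiest observations and ignore the correlation between quantile levels. The second is what happens when a factor is weak at every quantile level, as a volatility shock confined to one sector would be.

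We answer both with an \emph{information weighted} estimator. It improves on Theorem 4.2 of \citet{CF} in three ways.

First, it is efficient. On any grid of quantile levels, its asymptotic variances are no larger than those of IDW-UFA, and the gain is unbounded over the class of models they consider. When the grid is refined slowly and the model is regular, no estimator of $f_t$ has smaller local asymptotic minimax risk, even one that is given all $N$ loading functions. The same holds for $\lambda_i(\tau)$ against estimators that are given the factors.

Second, it allows weak universal factors. Let $N\kappa$ be the smallest eigenvalue of $\sum_i\lambda_i(\tau)\lambda_i(\tau)'$ averaged over the grid. \citet{CF} need $N\kappa\asymp N$. When $N\asymp T$, our factor estimator is asymptotically normal once $N\kappa$ grows faster than a fixed power of $\log N$. Bounded $N\kappa$ can make consistent estimation impossible. Strengths may differ across factors, and weak loadings may be small or sparse.

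Third, the other requirements are milder. With strong factors, $T$ may range from $N^{1/2}$ to $N^2$, up to logarithms. For asymptotic normality, locally Lipschitz densities suffice. We need neither distinct eigenvalues, nor rank conditions on subpanels, nor the global minimum of a nonconvex criterion.

The closest other work is \citet{PO}. They derive limiting distributions for a smoothed composite quantile estimator with one scalar weight per level, assuming $N\asymp T$ and that all factors are strong at a common level. Our variances are no larger than theirs for any choice of weights. \citet{CDG} treat a single level, and \citet{Liu} extends their theory to dependent errors. Both assume strong factors. Inference with weak \emph{mean} factors by principal components is developed in \citet{BN}, \citet{CY} and \citet{FYZ}, following \citet{Bai} and \citet{Ona}. We know of no earlier estimator for model \eqref{eq.model} that has been shown to be efficient, or to be asymptotically normal when $\kappa\to0$.

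Several ingredients are borrowed. For observed regressors, density weighting is due to \citet{NP}, and optimal combinations of quantile levels are studied by \citet{Koe} and \citet{ZX}. Our loading score is the efficient score of \citet{CLWY}, who also discuss its limit on fine grids. Our preliminary estimator follows \citet{Feng} and \citet{WSZ} in using a nuclear norm penalty, followed in the latter by row and column regressions. One-step corrections and efficiency in low-rank models appear in \citet{CFMY}, \citet{XY}, \citet{CHLZ} and, with Fisher information weights, \citet{LSS}. Cross-fitting is as in \citet{DML}. Our technical contribution is the analysis of a joint scoring step with a discontinuous score and nonparametric weights, in a norm adapted to unequal factor strengths and unequal leverages.

Section \ref{sec.model} states the assumptions. Section \ref{sec.prelim} gives the preliminary estimator. Section \ref{sec.main} contains the main theorem, and Section \ref{sec.eff} the matching lower bounds. Section \ref{sec.con} concludes. Proofs are in the Appendix.

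\section{The Model}\label{sec.model}

In \eqref{eq.model}, $f_t$ and $\lambda_i(\tau)$ are nonrandom vectors in $\mathbb R^r$. They may change with $(N,T)$, while $r$ is fixed. Limits are taken along a sequence with $N,T\to\infty$. Let $F$ be the $T\times r$ matrix with rows $f_t'$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\sigma_j(\cdot)$ for the $j$-th largest singular value.

\begin{assum}\label{a.model}
The $U_{it}$ are independent and uniform on $(0,1)$, each $Q_{it}(\tau):=\lambda_i(\tau)'f_t$ is strictly increasing, and $F'F/T=I_r$.
\end{assum}

The last condition is a normalization. The distribution function $G_{it}$ of $Y_{it}$ satisfies $G_{it}(Q_{it}(\tau))=\tau$.

Take a grid $0=\tau_0<\tau_1<\dots<\tau_M<\tau_{M+1}=1$, which may depend on $(N,T)$. Let $\Lambda_i$ be the $M\times r$ matrix with rows $\lambda_i(\tau_m)'$. Stack these into the $NM\times r$ matrix $\Lambda$, and put $L=\Lambda F'$. Let $n=\max(N,T)$ and $\zeta=\min(N,T)^{-1/2}$.

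\begin{assum}\label{a.density}
For a known sequence $\ell\ge\log n$, all grid spacings $\tau_{m+1}-\tau_m$ are at least $1/\ell$, and for all $i,t$ and $1\le m\le M$:
(i) $\|f_t\|\le\ell$ and $|Q_{it}(\tau_m)|\le\ell$;
(ii) on $\{y:|y-Q_{it}(\tau_m)|\le1/\ell\}$, the function $G_{it}$ has an $\ell$-Lipschitz derivative $p_{it}$ with values in $[1/\ell,\ell]$.
\end{assum}

If these bounds hold with unknown fixed constants, $\ell=\log n$ works in large samples. No moment of $Y_{it}$ is needed. Write $\sff_{it}(\tau)=p_{it}(Q_{it}(\tau))$.

\subsection{The Strength of the Factors}

Define
\[
\Phi=\frac{\Lambda'\Lambda}{MN},\qquad \kappa=\sigma_r(\Phi),\qquad \omega_i=1+M^{-1/2}\|\Lambda_i\Phi^{-1/2}\|_F .
\]
The number $\omega_i$ measures the leverage of unit $i$. We always have $N^{-1}\sum_i\omega_i^2\le2+2r$, and we impose no bound on $\max_i\omega_i$.

\begin{assum}\label{a.strength}
$\kappa>0$ and
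\[
\epsilon:=\frac{\ell^{a}\sqrt{\max(N,T)}}{\sqrt\kappa\,\min(N,T)}\to0 .
\]
\end{assum}

Here $a$ is a sufficiently large absolute constant, determined by the proofs. We do not optimize it, and the estimator does not use it. If $N\asymp T$, the assumption says that $N\kappa/\ell^{2a}\to\infty$. If $\kappa\asymp1$, it reduces, up to the factor $\ell^a$, to the conditions $\sqrt N/T\to0$ and $\sqrt T/N\to0$ of \citet{Bai}.

\subsection{Comparison with Chen and Feng}

The hypotheses of Theorem 4.2 in \citet{CF} imply Assumptions \ref{a.model}--\ref{a.strength} with $\ell=\log n$. Indeed, their grid is fixed, their parameters are bounded, and their observations are independent. Their densities are bounded, have bounded derivatives, and are bounded below on compact sets. They assume $N\asymp T$, and their Lemma 3.1 bounds $\kappa$ away from zero. In their setting, therefore, $\max_i\omega_i=O(1)$ and $\epsilon=O(\ell^a/\sqrt n)$. The following model is outside their setting.

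\begin{exm}[A weak volatility factor]\label{ex.weak}
Let $Y_{it}=(1+\beta_ig_t)\varepsilon_{it}$, with standard normal errors, $g_t=\pm1$, $|\beta_i|\le1/2$, and $\sum_tg_t=\sum_i\beta_i=0$. Then $f_t=(1,g_t)'$ and $\lambda_i(\tau)=z_\tau(1,\beta_i)'$, where $z_\tau$ is the normal quantile. On a fixed grid with $M\ge2$ we have $N\kappa\asymp\sum_i\beta_i^2$. Suppose that $\sum_i\beta_i^2\asymp N^\alpha$ with $0<\alpha<1$. Then $g_t$ does not affect the mean and is weak at every quantile. Our assumptions hold for every such $\alpha$ if $N\asymp T$.
\end{exm}

\section{The Preliminary Estimator}\label{sec.prelim}

\subsection{Construction}

Assign each cell $(i,t)$ to one of five folds $\Omega_1,\dots,\Omega_5$, uniformly at random, independently across cells and of the data. Let $\rho_\tau(y)=y(\tau-1\{y\le0\})$. Throughout, minimizers are measurable selections. If a step is undefined, the output is arbitrary; the proofs show that this has vanishing probability.

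\begin{alg}[Preliminary estimates]\label{alg.1}\leavevmode
\begin{enumerate}
\item For each $m$, let $\check L_m$ minimize
\[
\sum_{(i,t)\in\Omega_1}\rho_{\tau_m}(Y_{it}-B_{it})+\ell\sqrt n\,\|B\|_*
\]
over $B\in[-\ell,\ell]^{N\times T}$. Arrange the rows of these matrices into $\check L$, in the same order as in $L$. Let $\check F$, with rows $\check f_t'$, be $\sqrt T$ times the top $r$ right singular vectors of $\check L$. Put $\check\kappa=\sigma_r(\check L)^2/(MNT)$ and $h=(\zeta^2/\check\kappa)^{1/4}$.
\item For each $i$, $m$ and $\tau\in\{\tau_m,\tau_m+h\}$, let $\lambda_i^0(\tau)$ minimize $\sum_t\rho_\tau(Y_{it}-\lambda'\check f_t)$. The sum is over the $t$ with $(i,t)\in\Omega_2$ and $\|\check f_t\|\le4\ell$.
\item For each $t$, let $f_t^0$ minimize $\sum_{i:(i,t)\in\Omega_3}\sum_m\rho_{\tau_m}(Y_{it}-\lambda_i^0(\tau_m)'f)$.
\item Let $\hat D_{it}$ be the diagonal matrix with entries $h/[\{\lambda_i^0(\tau_m+h)-\lambda_i^0(\tau_m)\}'f_t^0]$, $m\le M$.
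\end{enumerate}
\end{alg}

Collect the estimates in $\Lambda^0$ and $F^0$. Step 4 estimates $D_{it}=\diag(\sff_{it}(\tau_1),\dots,\sff_{it}(\tau_M))$ by a difference quotient, as in \citet{HK} and \citet{CF}.

\subsection{Rate of Convergence}

To \emph{rotate} a pair $(\tilde\Lambda,\tilde F)$ by an invertible matrix $R$ is to replace it with $(\tilde\Lambda R'^{-1},\tilde FR)$. Let $A$ be an $NM\times r$ matrix with blocks $A_i$, and let $B$ be a $T\times r$ matrix with rows $b_t'$. Define
\[
\tn{(A,B)}=\max\Big\{\max_i\frac{\|A_i\|_F}{\omega_i},\ \max_t\|\Phi^{1/2}b_t\|\Big\},\qquad \gamma=\frac{\zeta}{\sqrt\kappa}\le\epsilon\ell^{-a}.
\]
This norm tolerates larger errors in weak directions and for units with high leverage.

\begin{thm}\label{thm.prelim}
Under Assumptions \ref{a.model}--\ref{a.strength}, with probability approaching one, some rotation $(\bar\Lambda,\bar F)$ of $(\Lambda^0,F^0)$ satisfies
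\[
\tn{(\bar\Lambda-\Lambda,\bar F-F)}\le\ell^C\zeta,\qquad\text{and}\qquad\max_{i,t}\|\hat D_{it}-D_{it}\|\le\ell^C\sqrt\gamma .
\]
Here $C$ is an absolute constant that does not depend on $a$.
\end{thm}

\begin{remark}
Treating $r$ as known costs nothing. We have $\sigma_r(L)\ge\sqrt n/\gamma$. By Lemma \ref{lem.nuclear} and Weyl's inequality, the number of singular values of $\check L$ above $\ell^5\sqrt n$ equals $r$ with probability approaching one.
\end{remark}

\section{The Information Weighted Estimator}\label{sec.main}

\subsection{The Value of Information Weighting}\label{sec.value}

Let $\psi_{it}=(\tau_m-1\{U_{it}\le\tau_m\})_{m\le M}$. Its covariance matrix $\Gamma=(\min(\tau_m,\tau_{m'})-\tau_m\tau_{m'})$ is that of a Brownian bridge, so
\begin{equation}\label{eq.bridge}
v'\Gamma^{-1}v=\sum_{m=0}^M\frac{(v_{m+1}-v_m)^2}{\tau_{m+1}-\tau_m},\qquad v_0=v_{M+1}=0.
\end{equation}
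Put $W_{it}=D_{it}\Gamma^{-1}D_{it}$. Define the following scores and their covariance matrices:
\begin{align*}
S_t^F&=\sum_i\Lambda_i'D_{it}\Gamma^{-1}\psi_{it},&\I_t&=\sum_i\Lambda_i'W_{it}\Lambda_i,\\
S_i^\Lambda&=\sum_t(D_{it}\Gamma^{-1}\psi_{it})\otimes f_t,&\J_i&=\sum_tW_{it}\otimes f_tf_t' .
\end{align*}
Let $V_{im}$ be the $m$-th diagonal $r\times r$ block of $\J_i^{-1}$. Our estimators of $f_t$ and $\lambda_i(\tau_m)$ will have variances $\I_t^{-1}$ and $V_{im}$.

The asymptotic variances in earlier work are the variances of
\[
\xi^F=\Big(\sum_iC_i'D_{it}\Lambda_i\Big)^{-1}\sum_iC_i'\psi_{it},\qquad
\xi^\Lambda=\Big(\sum_tc_t\sff_{it}(\tau_m)f_tf_t'\Big)^{-1}\sum_tc_tf_t\psi_{it,m}.
\]
IDW-UFA corresponds to $C_i=D_{it}^{-1}\Lambda_i$ and $c_t=1/\sff_{it}(\tau_m)$. The estimator of \citet{PO} with weights $w_m$ corresponds to $C_i=\diag(w_m)\Lambda_i$ and $c_t=1$. For every choice, $\E[\xi^FS_t^{F\prime}]=I_r$, and $\E[\xi^\Lambda S_i^{\Lambda\prime}]$ is the matrix that selects block $m$. The Gauss--Markov argument then gives
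\begin{equation}\label{eq.gm}
\begin{aligned}
\Var(\xi^F)-\I_t^{-1}&=\Var(\xi^F-\I_t^{-1}S_t^F)\succeq0,\\
\Var(\xi^\Lambda)-V_{im}&=\Var(\xi^\Lambda-(\J_i^{-1}S_i^\Lambda)_m)\succeq0 .
\end{aligned}
\end{equation}

\begin{exm}[The gain is unbounded]
Let $Y_{it}=\beta_if_t\varepsilon_{it}$ with $\beta_i,f_t>0$, standard normal errors and $M\ge2$. Then $\Lambda_i=\beta_iz$ and $W_{it}=W/(\beta_if_t)^2$ for a fixed vector $z$ and matrix $W$. The ratio of the IDW-UFA variance to ours is
\[
\frac{N\sum_i\beta_i^4}{(\sum_i\beta_i^2)^2}\cdot\frac{(z'Wz)(z'W^{-1}z)}{(z'z)^2}\quad\text{for a factor},\qquad
\frac1T\sum_tf_t^4\quad\text{for a loading}.
\]
The fraction involving $z$ is at least one. Both ratios are unbounded over designs that satisfy the assumptions of \citet{CF}.
\end{exm}

The obstacle to using $W_{it}$ is the one identified in Section 4.1 of \citet{CF}. Unless the weights cancel the densities, errors in the loadings enter the factor equations at first order. We remove these terms by updating all factors and loadings jointly.

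\subsection{The Estimator}

\begin{alg}[Information weighted estimator]\label{alg.2}\leavevmode
\begin{enumerate}
\item Run Algorithm \ref{alg.1} and put $\hat W_{it}=\hat D_{it}\Gamma^{-1}\hat D_{it}$.
\item For $j=1,2$, let $\psi^j_{it}=(\tau_m-1\{Y_{it}\le\lambda_i^{j-1}(\tau_m)'f_t^{j-1}\})_{m\le M}$. Let $(A,B)$ minimize
\begin{equation}\label{eq.wls}
\sum_{(i,t)\in\Omega_{3+j}}\big\|\hat W_{it}^{1/2}\big(\hat D_{it}^{-1}\psi_{it}^j-A_if_t^0-\Lambda_i^0b_t\big)\big\|^2\quad\text{subject to }F^{0\prime}B=0,
\end{equation}
and set $(\Lambda^j,F^j)=(\Lambda^{j-1}+A,F^{j-1}+B)$.
\item Perform steps 1 and 2 for each of the five cyclic shifts of the folds. Call the resulting pairs $(\Lambda^{[q]},F^{[q]})$, $q=1,\dots,5$.
\item Rotate the $q$-th pair by $R_q=(F^{[1]\prime}F^{[q]})^{-1}F^{[1]\prime}F^{[1]}$ and average the five pairs. Rotate the average to obtain $(\hat\Lambda,\hat F)$ with $\hat F'\hat F/T=I_r$.
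\end{enumerate}
\end{alg}

\subsection{Asymptotic Theory}

We use the same rotation matrix as \citet{CF}, namely $H=F'\hat F/T$. Let
\[
\mathrm{se}_{itm}^2=\lambda_i(\tau_m)'\I_t^{-1}\lambda_i(\tau_m)+f_t'V_{im}f_t .
\]
Define $\hat\I_t$, $\hat V_{im}$ and $\widehat{\mathrm{se}}_{itm}$ by plugging in $\hat\Lambda$, $\hat F$ and the $\hat W_{it}$ of the first run.

\begin{thm}\label{thm.main}
Under Assumptions \ref{a.model}--\ref{a.strength}, $HH'=I_r+o_p(1)$, and the following hold.
\begin{itemize}
\item[(i)] Uniform expansions. With probability approaching one, for all $t$ and $i$,
\begin{align*}
\big\|\I_t^{1/2}(H'^{-1}\hat f_t-f_t)-\I_t^{-1/2}S_t^F\big\|&\le\sqrt\epsilon,\\
\big\|\J_i^{1/2}\vect(H\hat\Lambda_i'-\Lambda_i')-\J_i^{-1/2}S_i^\Lambda\big\|&\le\sqrt\epsilon+\omega_i\epsilon .
\end{align*}
\item[(ii)] Average rates. If the $\sff_{it}(\tau_m)$ are bounded away from zero, then for each $m$,
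\[
\frac1T\|\hat F-FH\|_F^2=O_p\Big(\frac1{N\kappa}\Big),\qquad
\frac1N\sum_i\|\hat\lambda_i(\tau_m)-H^{-1}\lambda_i(\tau_m)\|^2=O_p\Big(\frac1T\Big).
\]
\item[(iii)] Limiting distributions. Along any nonrandom sequence of indices $i,t,m$,
\begin{align}
\I_t^{1/2}H'^{-1}(\hat f_t-H'f_t)&\dto\mathcal N(0,I_r),\label{eq.cltF}\\
V_{im}^{-1/2}H\big(\hat\lambda_i(\tau_m)-H^{-1}\lambda_i(\tau_m)\big)&\dto\mathcal N(0,I_r),\label{eq.cltL}\\
\big(\hat\lambda_i(\tau_m)'\hat f_t-Q_{it}(\tau_m)\big)/\mathrm{se}_{itm}&\dto\mathcal N(0,1).\label{eq.cltQ}
\end{align}
For \eqref{eq.cltL} we require $\omega_i\epsilon\to0$. For \eqref{eq.cltQ} we require $\omega_i\epsilon=o(\|f_t\|+\|\Phi^{-1/2}\lambda_i(\tau_m)\|)$.
\item[(iv)] Studentization. Under the respective conditions in (iii), both $\|\hat\I_t^{1/2}(\hat f_t-H'f_t)\|^2$ and $\|\hat V_{im}^{-1/2}(\hat\lambda_i(\tau_m)-H^{-1}\lambda_i(\tau_m))\|^2$ converge in distribution to $\chi_r^2$, and \eqref{eq.cltQ} holds with $\widehat{\mathrm{se}}_{itm}$.
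\end{itemize}
\end{thm}

\begin{remark}
In the setting of \citet{CF}, the condition for \eqref{eq.cltL} always holds. The condition for \eqref{eq.cltQ} can fail there only if $f_t$ and $\lambda_i(\tau_m)$ both approach zero along a subsequence. Some such exclusion is needed, since the standard error vanishes when both are zero. By \eqref{eq.gm}, all three variances in (iii) are no larger than theirs.
\end{remark}

\begin{remark}
The limit \eqref{eq.cltF} needs no leverage condition. Since $N^{-1}\sum_i\omega_i^2$ is bounded, $\omega_i\epsilon\le\sqrt\epsilon$ for all but a vanishing fraction of units. In Example \ref{ex.weak}, \eqref{eq.cltL} holds for every unit if the $|\beta_i|$ are comparable or if $\alpha>1/2$.
\end{remark}

\begin{remark}[Sharpness]
When $N\asymp T$ and $\ell=\log n$, Assumption \ref{a.strength} cannot be weakened by more than a power of $\log N$. In Example \ref{ex.weak}, take $(g_1,g_2,g_3)=(1,-1,1)$, and form a second model by exchanging $g_1$ and $g_2$. The Kullback--Leibler divergence between the two is $O(\sum_i\beta_i^2)=O(N\kappa)$. If $N\kappa$ is bounded, no test separates them consistently. Now suppose an estimator were consistent up to rotation, uniformly in $t$. Then $T$ times the $(1,3)$ entry of the projection onto its column space would converge to $f_1'f_3$. This equals $2$ in one model and $0$ in the other, giving a consistent test.
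\end{remark}

\section{Efficiency Bounds}\label{sec.eff}

Inequality \eqref{eq.gm} compares weighting schemes on one grid. We now compare our estimator with all estimators in the full model \eqref{eq.model}. In this section the grids are nested and their union is dense in $(0,1)$. If the bounds in Assumption \ref{a.density} deteriorate only polynomially as $\tau$ approaches $0$ or $1$, one can use dyadic grids with $M\asymp\log\log n$ and $\ell=\log n$.

Let $w:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing, and let $\mathcal Z_d\sim\mathcal N(0,I_d)$. For laws $P_u$ and standardized errors $\mathcal E_u$, define the local asymptotic maximum risk
\[
\mathrm{Risk}(\mathcal E_u)=\sup_{\mathcal A\text{ finite}}\ \liminf_{N,T\to\infty}\ \max_{u\in\mathcal A}\E_u\,w(\|\mathcal E_u\|).
\]

\subsection{Factors}

If the loading functions are known, the likelihood score of $Y_{it}$ for $f_t$ is minus the derivative of $\sff_{it}(\tau)\lambda_i(\tau)$ at $\tau=U_{it}$. The next assumption asks that these scores be equicontinuous in mean square.

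\begin{assum}\label{a.factor}
For the date $t$ considered, $\sff_{it}(\tau)\lambda_i(\tau)=-\int_0^\tau s_i$ on $(0,1)$, where $s_i$ is square integrable and $\int_0^1s_i=0$. With $\I_t^*=\sum_i\int_0^1s_is_i'$ and $s_i=0$ outside $(0,1)$,
\[
\lim_{\delta\downarrow0}\ \limsup_{N,T\to\infty}\ \sup_{0\le y\le\delta}\ \sum_i\int_0^1\big\|\I_t^{*-1/2}\{s_i(\tau+y)-s_i(\tau)\}\big\|^2d\tau=0 .
\]
\end{assum}

Thus $\I_t^*$ is the Fisher information of an oracle that knows everything except $f_t$. Let $\Upsilon=\I_t^{*-1/2}\sum_is_i(U_{it})$.

\begin{thm}\label{thm.effF}
Suppose that Assumptions \ref{a.model}--\ref{a.factor} hold.
\begin{itemize}
\item[(i)] $\I_t^{*1/2}(H'^{-1}\hat f_t-f_t)=\Upsilon+o_p(1)\dto\mathcal N(0,I_r)$.
\item[(ii)] Let $P_u$ be the law obtained by replacing $f_t$ with $f_t(u)=f_t+\I_t^{*-1/2}u$. Suppose this parametric family is locally asymptotically normal, that is, $\log(dP_u/dP_0)=u'\Upsilon-\|u\|^2/2+o_p(1)$ for each $u\in\R^r$. Then every estimator $\tilde f$ satisfies
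\[
\mathrm{Risk}\big(\I_t^{*1/2}(\tilde f-f_t(u))\big)\ge\E\,w(\|\mathcal Z_r\|),
\]
with equality for $\tilde f=H'^{-1}\hat f_t$. Here $H$ may be the least squares coefficient of $\hat F$ on either the original or the perturbed factor matrix.
\end{itemize}
\end{thm}

\begin{exm}[Location--scale models]
Let $Y_{it}=\mu_i'f_t+(\beta_i'f_t)\varepsilon_{it}$, with bounded parameters and scales $\beta_i'f_t$ bounded away from zero. Let the errors have an unknown positive $C^1$ density $p$ with $\int(1+y^2)\dot p^2/p<\infty$, and quantiles $z_\tau$. Then $s_i=C_i'\varphi$, where
\[
C_i=\frac{(\mu_i,\beta_i)'}{\beta_i'f_t},\qquad\varphi(\tau)=-\frac{d}{d\tau}\big(p(z_\tau),\,z_\tau p(z_\tau)\big)'.
\]
The matrix $\int\varphi\varphi'$ is nonsingular, so $\sum_i\|C_i\I_t^{*-1/2}\|_F^2=O(1)$ whatever the factor strengths. Assumption \ref{a.factor} follows because translation of the single function $\varphi$ is continuous in $L^2$. Under Assumptions \ref{a.model}--\ref{a.strength}, we also have $\max_i\|C_i\I_t^{*-1/2}\|\to0$. The location--scale family is differentiable in quadratic mean \citep[Lemma 7.6]{vdV}, so Le Cam's second lemma gives the condition in (ii).
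\end{exm}

\subsection{Loadings}

Even with known factors, $\lambda_i(\cdot)$ is an infinite-dimensional parameter. We bound the risk by constructing nearly least favorable submodels. Dots denote derivatives.

\begin{assum}\label{a.loading}
$\max_t\|f_t\|=O(1)$. For the unit $i$ considered, on each compact subset of $(0,1)$, the first three derivatives of $Q_{it}$ are bounded and $\dot Q_{it}$ is bounded away from zero, uniformly in $t,N,T$.
\end{assum}

\begin{thm}\label{thm.effL}
Suppose that Assumptions \ref{a.model}--\ref{a.strength} and \ref{a.loading} hold. Fix a grid point $\tau^*$, and let $V$ be the corresponding block $V_{im}$. Fix $\mathbf c\in\R^r\setminus\{0\}$ and $\eta>0$. There are functions $g=g_{NT}$ with the following properties. For each $u\in\R$ and all large $N,T$, replacing $\lambda_i$ with $\lambda_i+ug$ gives a law $P_u$ that satisfies Assumption \ref{a.model}. Every estimator $\tilde\lambda$ satisfies
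\[
\mathrm{Risk}\Big(\frac{\mathbf c'\{\tilde\lambda-\lambda_i(\tau^*)-ug(\tau^*)\}}{\sqrt{\mathbf c'V\mathbf c}}\Big)\ge\E\,w\Big(\frac{|\mathcal Z_1|}{1+3\eta}\Big).
\]
If $\omega_i\epsilon\to0$, the risk of $H\hat\lambda_i(\tau^*)$ is $\E\,w(|\mathcal Z_1|)$.
\end{thm}

Since $\eta$ is arbitrary, the loading estimator is efficient. The lower bound applies to estimators that know $F$ and all other loadings.

\section{Conclusion}\label{sec.con}

To first order, the factors of a regular universal factor model can be estimated as well as if the loading functions were known. This remains true for factors that are only logarithmically stronger than consistency requires. Loadings are likewise estimated as well as if the factors were known, except possibly for units of very high leverage. The results are asymptotic: we have not optimized the logarithmic factors or studied finite-sample performance. Like \citet{CF}, we assume independence given the factors.

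\appendix

\section{Proof of Theorem \ref{thm.prelim}}\label{app.A}

We write $x\lesssim y$ if $x\le\ell^Cy$ for all large $N,T$, where $C$ is an absolute constant. Such bounds are uniform in all indices. For random quantities they hold with probability approaching one. Since $r$ is fixed and $M\le\ell\to\infty$, constants and powers of $M$ are absorbed. Only finitely many exponents $C$ occur, none depends on $a$, and we take $a$ large relative to all of them. Because $\gamma\le\epsilon\ell^{-a}$, a quantity that is $\lesssim\sqrt\gamma$ is then negligible against one that is $\gtrsim1$.

The identity $\|\lambda_i(\tau)\|^2=T^{-1}\sum_tQ_{it}(\tau)^2$ gives $\|\lambda_i(\tau_m)\|\le\ell$ and $\kappa\le\ell^2$. Hence
\begin{equation}\label{eq.basic}
\|\Lambda_i\Phi^{-1/2}\|\lesssim\omega_i\lesssim\kappa^{-1/2},\qquad\zeta\le\omega_i\zeta\lesssim\gamma,\qquad\sum_i\omega_i^2\lesssim N .
\end{equation}
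An \emph{array} is an $NM\times T$ matrix $Z$, viewed as a collection of vectors $Z_{it}\in\R^M$. Let $Z_\Omega$ equal $Z$ on the cells in $\Omega$ and zero elsewhere. The following lemmas are proved in Appendix \ref{app.D}.

\begin{lem}\label{lem.sampling}
With probability approaching one, $\|Z_\Omega\|_F^2\ge\|Z\|_F^2/10$ for every fold $\Omega$ and every array of the form $Z=AF'+\Lambda B'$.
\end{lem}

\begin{lem}\label{lem.nuclear}
With probability approaching one, $\|\check L-L\|_F\le60r\ell^{9/2}\sqrt n$.
\end{lem}

\begin{lem}\label{lem.qr}
Let $Y_k$ be independent, and consider at most $\ell$ levels $\tau_m$. Suppose that $\Pr(Y_k\le q_{km})=\tau_m$, and that the distribution function of $Y_k$ has derivative in $[1/\ell,\ell]$ within distance $1/(2\ell)$ of $q_{km}$. Write $q_{km}=x_{km}'\beta+b_{km}$ with nonrandom $x_{km}\in\R^r$. Let $\Sigma=\sum_{k,m}x_{km}x_{km}'$ be nonsingular, and put $\varrho=20\ell^3(1+\|b\|)$. If
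\[
\varrho\max_{k,m}\|\Sigma^{-1/2}x_{km}\|\le1/(4\ell),
\]
then, for large $n$, with probability at least $1-n^{-3}$, every minimizer $\hat\beta$ of $v\mapsto\sum_{k,m}\rho_{\tau_m}(Y_k-x_{km}'v)$ satisfies $\|\Sigma^{1/2}(\hat\beta-\beta)\|\le\varrho$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm.prelim}]
\emph{Step 1.} We have $\sigma_r(L)=\sqrt{MNT\kappa}$ and $\|\check L-L\|\lesssim\sqrt{NT}\zeta$. So $\check\kappa/\kappa\to1$ and $h/\sqrt\gamma\to1$ in probability. Let $\Pi=\check F\check F'/T$ and $E=(I-\Pi)F$. Then
\[
\sqrt{MN}\,\|E\Phi^{1/2}\|=\|L(I-\Pi)\|\le\|L-\check L\|+\sigma_{r+1}(\check L)\le2\|\check L-L\| .
\]
Therefore
\begin{equation}\label{eq.E}
\|E\Phi^{1/2}\|_F\lesssim\sqrt T\zeta,\qquad\|E\|_F\lesssim\sqrt T\gamma .
\end{equation}
Put $R=\check F'F/T$. Then $\check FR=F-E$ and $R'R=I-E'E/T$, so the singular values of $R$ lie in $[1/2,1]$. Define $\bar\lambda_i(\tau)=R^{-1}\lambda_i^0(\tau)$ and $\bar f_t=R'f_t^0$.

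\emph{Step 2.} Condition on the folds and on the data in $\Omega_1$. The vector $\bar\lambda_i(\tau)$ is a quantile regression coefficient on $x_t=R'\check f_t=f_t-E_t$, where $E_t'$ is row $t$ of $E$. Retained dates have $\|x_t\|\le4\ell$. A date with $\|\check f_t\|>4\ell$ has $\|x_t\|>2\ell$, and hence $\|E_t\|\ge\|f_t\|$. Thus
\[
\big\|x_t1\{\|\check f_t\|\le4\ell\}-f_t\big\|\le\|E_t\|\quad\text{for every }t .
\]
Lemma \ref{lem.sampling}, applied to arrays supported on one row, gives $\sum_{t:(i,t)\in\Omega_2}f_tf_t'\succeq TI/10$. By \eqref{eq.E}, the Gram matrix of the retained regressors is $\succeq TI/20$.

By Assumption \ref{a.density}, $0\le Q_{it}(\tau_m+h)-Q_{it}(\tau_m)\le\ell h\le1/(2\ell)$. So the density condition of Lemma \ref{lem.qr} holds at both levels, and $\|\lambda_i(\tau_m+h)\|\le\ell+1$. The specification error satisfies $\|b\|\le\|E\lambda_i(\tau)\|$. By \eqref{eq.basic} and \eqref{eq.E}, this is $\lesssim\sqrt T\omega_i\zeta$ at $\tau_m$ and $\lesssim\sqrt T\gamma$ at $\tau_m+h$. In both cases $\varrho\max_t\|\Sigma^{-1/2}x_t\|\lesssim\gamma$. Lemma \ref{lem.qr} and a union bound give
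\begin{equation}\label{eq.prelimL}
\|\bar\lambda_i(\tau_m)-\lambda_i(\tau_m)\|\lesssim\omega_i\zeta,\qquad\|\bar\lambda_i(\tau_m+h)-\lambda_i(\tau_m+h)\|\lesssim\gamma .
\end{equation}

\emph{Step 3.} Condition also on the data in $\Omega_2$. The vector $\bar f_t$ is the coefficient in a regression on the $\bar\lambda_i(\tau_m)$. Its specification errors are $b_{im}=(\lambda_i(\tau_m)-\bar\lambda_i(\tau_m))'f_t$, so $\|b\|\lesssim\sqrt N\zeta$. Lemma \ref{lem.sampling}, applied to arrays supported on one column, gives $\sum_{i:(i,t)\in\Omega_3}\Lambda_i'\Lambda_i\succeq MN\Phi/10$. Since $\|(\bar\Lambda-\Lambda)\Phi^{-1/2}\|\lesssim\sqrt N\gamma$, the Gram matrix satisfies $\Sigma\succeq N\Phi/20$. Hence
\[
\varrho\max_{i,m}\|\Sigma^{-1/2}\bar\lambda_i(\tau_m)\|\lesssim\sqrt N\zeta\,(N\kappa)^{-1/2}=\gamma .
\]
Lemma \ref{lem.qr} gives $\|\Phi^{1/2}(\bar f_t-f_t)\|\lesssim\zeta$. Together with \eqref{eq.prelimL}, this is the first claim.

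\emph{Step 4.} It follows that $|\lambda_i^0(\tau)'f_t^0-Q_{it}(\tau)|\lesssim\gamma$ for $\tau\in\{\tau_m,\tau_m+h\}$. By the mean value theorem, $\{Q_{it}(\tau_m+h)-Q_{it}(\tau_m)\}/h=1/p_{it}(y)$ for some $y$ within $\ell h$ of $Q_{it}(\tau_m)$. So $\|\hat D_{it}^{-1}-D_{it}^{-1}\|\lesssim\gamma/h+h\lesssim\sqrt\gamma$. Inverting gives the second claim.
\end{proof}

\section{Proof of Theorem \ref{thm.main}}\label{app.B}

The \emph{error} of a pair is its difference from $(\Lambda,F)$. The lemmas in this section are also proved in Appendix \ref{app.D}.

\begin{lem}\label{lem.rotate}
Suppose that a pair has error $e$ with $\tn e\lesssim\zeta$, and that $\|\Theta\Phi^{1/2}\|\le s\lesssim\zeta$. Rotating the pair by $I+\Theta$, or by its inverse, changes it by $\lesssim s$ in the norm $\tn\cdot$.
\end{lem}

\begin{lem}\label{lem.conc}
Let $z_c$ be independent centered vectors of dimension at most $(r\ell)^2$, with $\|z_c\|\le s$ and $\sum_c\E\|z_c\|^2\le s^2$. Then $\|\sum_cz_c\|\lesssim s$ with probability at least $1-n^{-3}$. In particular, let $\xi$ be an array with independent centered cells and entries bounded by one. If $\mathcal L$ is a fixed linear map into a space of dimension at most $Mr$, then $\|\mathcal L\xi\|\lesssim\|\mathcal L\|$ with the same probability.
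\end{lem}

Consider one run of steps 1 and 2 of Algorithm \ref{alg.2}. Rotating $(\Lambda^0,F^0)$ rotates both iterates by the same matrix, so we may choose the rotation for the analysis. Start from $(\bar\Lambda,\bar F)$ in Theorem \ref{thm.prelim} and rotate by
\[
(\bar F'\bar F)^{-1}\bar F'F=I+\Theta,\qquad\Theta=-(\bar F'\bar F)^{-1}\bar F'(\bar F-F).
\]
Here $\|\Theta\Phi^{1/2}\|\lesssim\zeta$. Call the result $(\Lambda^0,F^0)$ again, and let $e^j$ be the error of $(\Lambda^j,F^j)$. Now $F^{0\prime}(F^0-F)=0$. By Lemma \ref{lem.rotate} and the constraint in \eqref{eq.wls},
\[
\tn{e^0}\lesssim\zeta,\qquad e^0,e^1,e^2\in\mathcal G:=\{(A,B):F^{0\prime}B=0\}.
\]

Let $k$ range over the disjoint union of units and dates. Give $e=(A,B)$ the coordinates
\[
e_i=\sqrt T\vect(A_i'),\qquad e_t=\sqrt N\Phi^{1/2}b_t,
\]
and put $\|e\|^2=\sum_k\|e_k\|^2$. With $d_i=\sqrt T\omega_i$ and $d_t=\sqrt N$, we have $\tn e=\max_k\|e_k\|/d_k$. For arrays, let $\|Z\|_\omega=\max_{i,t}\|Z_{it}\|/\omega_i$.

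Define $Xe=AF^{0\prime}+\Lambda^0B'$. For a cell $c=(i,t)$, we have $(Xe)_c=X_{ci}e_i+X_{ct}e_t$, where
\[
X_{ci}=T^{-1/2}I_M\otimes f_t^{0\prime},\qquad X_{ct}=N^{-1/2}\Lambda_i^0\Phi^{-1/2}.
\]
Define $X^*$ and $X^*_{ck}$ in the same way from $(\Lambda,F)$. Write $c\sim k$ if $k$ is the unit or the date of $c$. Put $x_{ci}=T^{-1/2}$ and $x_{ct}=\omega_iN^{-1/2}$. Then
\begin{equation}\label{eq.design}
\|X^*_{ck}\|\lesssim x_{ck}\lesssim\gamma,\qquad\|X_{ck}-X^*_{ck}\|\lesssim\gamma x_{ck},\qquad\sum_{c\sim k}x_{ck}^2\lesssim1 .
\end{equation}
Consequently,
\begin{equation}\label{eq.X}
\|Xe\|_F\lesssim\|e\|,\qquad\|(X-X^*)e\|_F\lesssim\gamma\|e\|,\qquad\|Xe\|_\omega\lesssim\tn e .
\end{equation}
Let $\cH_k=\sum_{c\sim k}X^{*\prime}_{ck}W_cX^*_{ck}$. Thus $\cH_i=\J_i/T$ and $\cH_t=(N\Phi)^{-1/2}\I_t(N\Phi)^{-1/2}$. We have $\|\Gamma\|\le M$, and $\|\Gamma^{-1}\|\le4\ell$ by \eqref{eq.bridge}. Also, $\sum_{c\sim k}X_{ck}^{*\prime}X_{ck}^*$ equals $I$ or $MI$. So $W_c$, $\hat W_c$, $\cH_k$ and their inverses all have norm $\lesssim1$.

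Let $P_jZ\in\mathcal G$ be the solution of \eqref{eq.wls} when $\hat D_{it}^{-1}\psi_{it}^j$ is replaced by $Z_{it}$.

\begin{lem}\label{lem.wls}
With probability approaching one, $P_1$ and $P_2$ are well-defined linear maps, and:
\begin{itemize}
\item[(a)] $P_jXe=e$ for $e\in\mathcal G$, and $\|P_jZ\|\lesssim\|Z\|_F$.
\item[(b)] For every $k$,
\[
(P_jZ)_k=\hat\cH_{jk}^{-1}\sum_{c\sim k,\,c\in\Omega_{3+j}}X_{ck}'\hat W_cZ_c+O_{jk}Z,
\]
where $\|\hat\cH_{jk}-\cH_k/5\|\lesssim\sqrt\gamma$ and $O_{jk}$ is linear with $\|O_{jk}\|\lesssim d_k/\sqrt{NT}\lesssim\gamma$. Both depend only on the folds and the data in $\Omega_1\cup\Omega_2\cup\Omega_3$.
\item[(c)] $\tn{P_jZ}\lesssim\|Z\|_\omega$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem.run}
Let $\phi_{ck}=\cH_k^{-1}X_{ck}^{*\prime}D_c\Gamma^{-1}\psi_c$. Then $\tn{e^2}\lesssim\zeta$, and
\[
\Big\|e_k^2-5\sum_{c\sim k,\,c\in\Omega_5}\phi_{ck}\Big\|\lesssim\sqrt\gamma+d_k\gamma\zeta .
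\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm.main}]
\emph{Combining the runs.} Let $B$ be the factor part of $e^2$. Since $F^{0\prime}B=0$,
\[
F'F^2/T=I+\Theta,\qquad\Theta=-(F^0-F)'B/T,\qquad\|\Theta\Phi^{1/2}\|\lesssim\gamma\zeta .
\]
Rotate the run by $(I+\Theta)^{-1}$. By Lemma \ref{lem.rotate}, the conclusions of Lemma \ref{lem.run} are preserved, and the factor error becomes orthogonal to $F$.

The pair $(\hat\Lambda H',\hat FH^{-1})$ is unaffected by rotations of individual runs and by the final normalization. To compute it, we may therefore omit that normalization and assume that each run has factor error $B^{[q]}$ with $F'B^{[q]}=0$. Put $\Theta_q=B^{[1]\prime}B^{[q]}/T$. Then $\|\Theta_q\Phi^{1/2}\|\lesssim\gamma\zeta$ and
\[
R_q=I+(I+\Theta_q)^{-1}(\Theta_1-\Theta_q).
\]
The matrix $H$ for the unnormalized average is $\frac15\sum_qR_q$. By Lemma \ref{lem.rotate}, the rotations by $R_q$ and by the inverse of $\frac15\sum_qR_q$ cause changes $\lesssim\gamma\zeta$ in $\tn\cdot$. Each fold plays the role of $\Omega_5$ exactly once. Hence the error $\hat e=(\hat A,\hat B)$ of $(\hat\Lambda H',\hat FH^{-1})$ satisfies
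\begin{equation}\label{eq.final}
\tn{\hat e}\lesssim\zeta,\qquad\Big\|\hat e_k-\sum_{c\sim k}\phi_{ck}\Big\|\lesssim\sqrt\gamma+d_k\gamma\zeta .
\end{equation}
For the normalized estimator, $F'\hat B=0$ gives $(HH')^{-1}=I+\hat B'\hat B/T=I+o_p(1)$.

\emph{Part (i).} The sum in \eqref{eq.final} equals $(N\Phi)^{1/2}\I_t^{-1}S_t^F$ for $k=t$, and $\sqrt T\J_i^{-1}S_i^\Lambda$ for $k=i$. So the left sides in (i) equal $\|\cH_k^{1/2}(\hat e_k-\sum_{c\sim k}\phi_{ck})\|$. The bounds follow from $\gamma\le\sqrt n\gamma\zeta=\epsilon\ell^{-a}$.

\emph{Part (ii).} Suppose that the densities are at least $\underline{\sff}>0$. Then $\I_t\succeq\underline{\sff}^2N\Phi$, because $\|\Gamma\|\le M$. Also $V_{im}\preceq I/(\underline{\sff}^2T)$, by \eqref{eq.gm} with $c_t=1/\sff_{it}(\tau_m)$. Every vector $v$ with $m$-th block $v_m$ satisfies $\|V_{im}^{-1/2}v_m\|\le\|\J_i^{1/2}v\|$. So (i) gives
\begin{equation}\label{eq.block}
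\big\|V_{im}^{-1/2}\{H\hat\lambda_i(\tau_m)-\lambda_i(\tau_m)-(\J_i^{-1}S_i^\Lambda)_m\}\big\|\le\sqrt\epsilon+\omega_i\epsilon .
\end{equation}
Both $\I_t^{-1/2}S_t^F$ and $V_{im}^{-1/2}(\J_i^{-1}S_i^\Lambda)_m$ have covariance matrix $I_r$. Average their squared norms, and use Markov's inequality and $N^{-1}\sum_i\omega_i^2\le2+2r$.

\emph{Part (iii).} These two standardized scores are sums of independent centered terms, each of norm $\lesssim\gamma$ by \eqref{eq.design}. The Lindeberg theorem, (i) and \eqref{eq.block} give \eqref{eq.cltF} and \eqref{eq.cltL}.

Write $\lambda=\lambda_i(\tau_m)$ and $\alpha=H\hat\lambda_i(\tau_m)-\lambda$. The numerator of \eqref{eq.cltQ} is $\lambda'\hat b_t+f_t'\alpha+\alpha'\hat b_t$. We have
\[
|\alpha'\hat b_t|\lesssim\omega_i\gamma\zeta,\qquad\mathrm{se}_{itm}\gtrsim\|\Phi^{-1/2}\lambda\|/\sqrt N+\|f_t\|/\sqrt T .
\]
By \eqref{eq.final}, the numerator differs from $\lambda'\I_t^{-1}S_t^F+f_t'(\J_i^{-1}S_i^\Lambda)_m$ by $\lesssim\sqrt\gamma\,\mathrm{se}_{itm}+\omega_i\gamma\zeta$. This difference is $o_p(\mathrm{se}_{itm})$, since $\omega_i\gamma\zeta=\ell^{-a}\omega_i\epsilon/\sqrt n$. The two sums share only the cell $(i,t)$, and every summand is $\lesssim\gamma\,\mathrm{se}_{itm}$. Their total variance is therefore $\mathrm{se}_{itm}^2(1+o(1))$, and the Lindeberg theorem applies.

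\emph{Part (iv).} The statistics are invariant to rotation, so use the pair $(\hat\Lambda H',\hat FH^{-1})$. It satisfies the analogue of \eqref{eq.design}, and $\|\hat W_c-W_c\|\lesssim\sqrt\gamma$. So the plug-in version of $\cH_k$ has error $\lesssim\sqrt\gamma$, and $\hat\I_t$ and $\hat V_{im}$ lie between $1-o_p(1)$ and $1+o_p(1)$ times their targets. Replacing the vectors $\lambda$ and $f_t$ in $\mathrm{se}_{itm}$ by their estimates changes it by $\lesssim\omega_i\gamma\zeta$, which is again $o_p(\mathrm{se}_{itm})$.
\end{proof}

\section{Proofs of Theorems \ref{thm.effF} and \ref{thm.effL}}\label{app.C}

We use the H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{vdVW} in the following form. Suppose that, under $P_0$, $\log(dP_u/dP_0)=u'\Upsilon-\|u\|^2/2+o_p(1)$ for all $u\in\R^d$, and $\Upsilon\dto\mathcal N(0,I_d)$. Then $\mathrm{Risk}(\tilde u-u)\ge\E\,w(\|\mathcal Z_d\|)$ for every estimator $\tilde u$. The random folds are treated as ancillary data. Below, $\|\cdot\|_2$ is the $L^2(0,1)$ norm.

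\begin{proof}[Proof of Theorem \ref{thm.effF}]
Let $\Pi$ average a function over each grid interval. The coordinates of $\psi_{it}$ span the centered functions of $U_{it}$ that are constant on these intervals. Moreover, $\E[s_i(U_{it})\psi_{it}']=\Lambda_i'D_{it}$. Hence
\[
(\Pi s_i)(U_{it})=\Lambda_i'D_{it}\Gamma^{-1}\psi_{it},
\]
and in particular $\I_t\preceq\I_t^*$.

Let $\mathbf s$ stack the functions $\I_t^{*-1/2}s_i$, and let $\delta\to0$ be the mesh of the grid. By Assumption \ref{a.factor}, $\varpi:=\sup_{0\le y\le\delta}\|\mathbf s(\cdot+y)-\mathbf s\|_2\to0$. The function $\mathbf s_\delta=\delta^{-1}\int_0^\delta\mathbf s(\cdot+y)\,dy$ satisfies $\|\mathbf s-\mathbf s_\delta\|_2\le\varpi$ and $\|\dot{\mathbf s}_\delta\|_2\le\varpi/\delta$. Poincar\'e's inequality on each grid interval gives $\|(I-\Pi)\mathbf s\|_2\le2\varpi$. By independence,
\[
\E\|\Upsilon-\I_t^{*-1/2}S_t^F\|^2\le4\varpi^2\to0 .
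\]
So $\I_t^{*-1/2}\I_t\I_t^{*-1/2}\to I_r$, and (i) follows from Theorem \ref{thm.main}.

The lower bound in (ii) is the H\'ajek--Le Cam theorem. By (i) and Le Cam's third lemma, $\I_t^{*1/2}(H'^{-1}\hat f_t-f_t(u))\dto\mathcal N(0,I_r)$ under each $P_u$. This gives equality.

Finally, let $F_u$ be the perturbed factor matrix and $v=f_t(u)-f_t$, so that $\|\Phi^{1/2}v\|\lesssim\zeta$. The least squares coefficient of $\hat FH^{-1}=F+\hat B$ on $F_u$ is $I+\Theta$, where
\[
\Theta=(F_u'F_u)^{-1}\{v\hat b_t'-(f_t+v)v'\},\qquad\|\Theta\Phi^{1/2}\|\lesssim\zeta/T\lesssim\gamma\zeta .
\]
By Lemma \ref{lem.rotate}, using this rotation changes the standardized error by $\lesssim\sqrt N\gamma\zeta$. The change is $o_p(1)$ under $P_0$, and by contiguity under $P_u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.effL}]
\emph{Step 1: a direction on a fixed grid.} Since $\int_0d\tau/\tau$ diverges, there is a smooth $\chi:(0,1)\to[0,1]$ with compact support such that $\chi(\tau^*)=1$ and $|\dot\chi(\tau)|\le\eta/\min(\tau,1-\tau)$. Let $\mathcal K\subset(0,1)$ be a compact interval whose interior contains this support. Fix one grid of the sequence that contains $\tau^*$, with mesh $\delta$ to be chosen. Call it the coarse grid. Let $\mathcal K_0$ be the union of its intervals that meet the support of $\chi$. For small $\delta$ we have $\mathcal K_0\subset\mathcal K$. Constants $C$ in Step 2 do not depend on $\delta$, $N$ or $T$.

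For a function $g^0$, put $v_t^0(\tau)=\sff_{it}(\tau)g^0(\tau)'f_t$. Let $\bar v_t$ interpolate $v_t^0$ linearly on the coarse grid, with $\bar v_t(0)=\bar v_t(1)=0$. By \eqref{eq.bridge}, $\sum_t\|\dot{\bar v}_t\|_2^2$ is the quadratic form of the coarse-grid matrix $\J_i$ at the grid values of $g^0$. The coarse-grid analogue $V^0$ of $V$ therefore satisfies
\begin{equation}\label{eq.var}
\mathbf c'V^0\mathbf c=\max_{g^0}\frac{(\mathbf c'g^0(\tau^*))^2}{\sum_t\|\dot{\bar v}_t\|_2^2}.
\end{equation}
By Jensen's inequality, refining the grid cannot decrease the denominator. So $\mathbf c'V\mathbf c\le\mathbf c'V^0\mathbf c$ for large $N,T$. Take a maximizer $g^0$ that is linear between coarse grid points, scaled so that
\[
\sum_t\|\dot{\bar v}_t\|_2^2=T,\qquad\mathbf c'g^0(\tau^*)=\sqrt{T\mathbf c'V^0\mathbf c}.
\]

\emph{Step 2: its full information.} Since $F'F=TI$, on $\mathcal K_0$ the function $g^0$ is the linear interpolant of $T^{-1}\sum_tf_t\bar v_t/\sff_{it}$. We have $|\bar v_t|\le\|\dot{\bar v}_t\|_2$. Interpolation increases neither the supremum norm nor the $L^2$ norm of the derivative. Assumption \ref{a.loading} thus gives
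\[
\sup_{\mathcal K_0}\|g^0\|+\|\dot g^0\|_{L^2(\mathcal K_0)}\le C .
\]
Inside each interval of $\mathcal K_0$ we have $|\ddot v_t^0|\le C(\|g^0\|+\|\dot g^0\|)$, and $v_t^0-\bar v_t$ vanishes at the endpoints. By Poincar\'e's inequality, $v_t^0-\bar v_t$ and its derivative have $L^2(\mathcal K_0)$ norms at most $C\delta$. Hardy's inequality at $0$ and at $1$ gives $\|\dot\chi\bar v_t\|_2\le2\eta\|\dot{\bar v}_t\|_2$. Hence
\[
\Big\|\frac d{d\tau}(\chi v_t^0)\Big\|_2\le(1+2\eta)\|\dot{\bar v}_t\|_2+C\delta .
\]
Fix $\delta$ with $C\delta\le\eta$, and let $\theta^2=T^{-1}\sum_t\|\frac d{d\tau}(\chi v_t^0)\|_2^2$. Then $\theta\le1+3\eta$. Applying \eqref{eq.var} to $\chi g^0$ and using Jensen's inequality shows that $\theta\ge1$. Set $g=\chi g^0/(\theta\sqrt T)$ and $v_t=\sff_{it}\,g'f_t$. Then
\begin{equation}\label{eq.lf}
\sum_t\|\dot v_t\|_2^2=1,\qquad\mathbf c'g(\tau^*)\ge\frac{\sqrt{\mathbf c'V\mathbf c}}{1+3\eta}.
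\end{equation}

\emph{Step 3: local asymptotic normality.} The coarse grid is now fixed. The function $g$ is continuous and vanishes outside the support of $\chi$. It and its first two piecewise derivatives are uniformly $O(T^{-1/2})$. So $Q_{it}+ug'f_t$ is strictly increasing for large $T$.

The map $\pi_t=G_{it}\circ(Q_{it}+ug'f_t)$ is an increasing bijection of $(0,1)$. Taylor expansion gives $\pi_t(\tau)=\tau+O(T^{-1/2})$ and, off the coarse grid,
\[
\dot\pi_t=p_{it}(Q_{it}+ug'f_t)\,(\dot Q_{it}+u\dot g'f_t)=1+u\dot v_t+O(T^{-1}).
\]
The variable $G_{it}(Y_{it})$ determines $Y_{it}$. It equals $U_{it}$ under $P_0$, and under $P_u$ it has density
\[
1/(\dot\pi_t\circ\pi_t^{-1})=1-u\dot v_t+r_t .
\]
The remainder $r_t$ is $O(T^{-1/2})$ within distance $O(T^{-1/2})$ of the coarse grid points, and $O(T^{-1})$ elsewhere. Also $\int r_t=0$. So $\sum_tr_t(U_{it})$ has mean zero and variance $O(T^{-1/2})$. Expanding the logarithm and using \eqref{eq.lf},
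\[
\log\frac{dP_u}{dP_0}=u\Upsilon_\Lambda-\frac{u^2}2+o_p(1),\qquad\Upsilon_\Lambda=-\sum_t\dot v_t(U_{it})\dto\mathcal N(0,1).
\]
Apply the H\'ajek--Le Cam theorem to $\tilde u=\mathbf c'(\tilde\lambda-\lambda_i(\tau^*))/\mathbf c'g(\tau^*)$. With \eqref{eq.lf}, this gives the lower bound.

\emph{Step 4: attainment.} We have $\E[-\dot v_t(U_{it})\psi_{it,m}]=v_t(\tau_m)$. So the covariance of $\J_i^{-1}S_i^\Lambda$ with $\Upsilon_\Lambda$ is the vector of grid values of $g$. Use \eqref{eq.block}, the bivariate Lindeberg theorem and Le Cam's third lemma, along subsequences on which the correlation converges. They show that the standardized error of $H\hat\lambda_i(\tau^*)$ is asymptotically $\mathcal N(0,1)$ under every $P_u$.
\end{proof}

\section{Proofs of the Lemmas}\label{app.D}

\begin{proof}[Proof of Lemma \ref{lem.sampling}]
The arrays in question form a space of dimension at most $r(MN+T)$. Each can be written with $F'B=0$, and then $\|Z\|_F^2=T\|A\|_F^2+MN\|B\Phi^{1/2}\|_F^2$. By \eqref{eq.basic},
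\[
\|Z_{it}\|\lesssim(T^{-1/2}+\omega_iN^{-1/2})\|Z\|_F\lesssim\gamma\|Z\|_F .
\]
On this space, the quadratic forms $Z\mapsto1\{(i,t)\in\Omega\}\|Z_{it}\|^2$ are independent and positive semidefinite. Their norms are at most $\ell^C\gamma^2$, and their means sum to $I/5$. By the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp}, their sum has an eigenvalue below $1/10$ with probability at most $r(MN+T)\exp\{-1/(40\ell^C\gamma^2)\}\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.nuclear}]
We use the convexity argument of \citet{vdG}. Fix $m$, and let $L_m=(Q_{it}(\tau_m))_{i,t}$, $\nu=\ell\sqrt n$ and $\varrho=60r\ell^3\nu$. Define
\[
g_{it}(z)=1\{(i,t)\in\Omega_1\}\{\rho_{\tau_m}(Y_{it}-Q_{it}(\tau_m)-z)-\rho_{\tau_m}(Y_{it}-Q_{it}(\tau_m))\}.
\]
These functions are independent, $1$-Lipschitz and zero at zero. For $|z|\le2\ell$, Assumption \ref{a.density} and convexity give
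\[
\E g_{it}(z)=\frac15\int_0^z\{G_{it}(Q_{it}(\tau_m)+y)-\tau_m\}\,dy\ge\frac{\min(z^2,|z|/\ell)}{10\ell}\ge\frac{z^2}{20\ell^3}.
\]
Let $\Xi=\sup_{\|\Delta\|_*\le\varrho}|\sum_{i,t}(g_{it}-\E g_{it})(\Delta_{it})|$. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT} give $\E\Xi^2\le16\varrho^2\E\|\mathcal S\|^2$, where $\mathcal S$ is an $N\times T$ matrix of independent signs. Since $\E\|\mathcal S\|^2=O(n)$ \citep[Theorem 4.4.5]{Ver}, we get $\Pr(\Xi>\nu\varrho/4)=O(\ell^{-2})$. So $\Xi\le\nu\varrho/4$ for all $m$, with probability approaching one.

Suppose that $\|\check L_m-L_m\|_*\ge\varrho$ on this event. By convexity, some feasible $L_m+\Delta$ with $\|\Delta\|_*=\varrho$ has objective value no larger than that of $L_m$. Project $\Delta$ on both sides onto the orthogonal complements of the singular spaces of $L_m$, and call the result $\Delta_\perp$. Then $\|L_m+\Delta_\perp\|_*=\|L_m\|_*+\|\Delta_\perp\|_*$, and $\Delta-\Delta_\perp$ has rank at most $2r$. Thus $\|L_m+\Delta\|_*\ge\|L_m\|_*+\varrho-2\sqrt{2r}\|\Delta\|_F$. Combining the inequalities,
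\[
\frac34\nu\varrho\le2\sqrt{2r}\,\nu\|\Delta\|_F-\frac{\|\Delta\|_F^2}{20\ell^3}\le40r\ell^3\nu^2 .
\]
This contradicts the choice of $\varrho$. Hence $\|\check L_m-L_m\|_F\le\varrho$ for each of the $M\le\ell$ levels.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.qr}]
By a linear change of variables, take $\Sigma=I$. Let
\[
g_{km}(z)=\rho_{\tau_m}(Y_k-x_{km}'\beta-z)-\rho_{\tau_m}(Y_k-x_{km}'\beta).
\]
For $|z|\le1/(4\ell)$,
\[
\E g_{km}(z)=\int_0^z\{\Pr(Y_k\le q_{km}-b_{km}+y)-\tau_m\}\,dy\ge\frac{z^2}{2\ell}-8\ell|b_{km}||z| .
\]
If $|b_{km}|\le1/(4\ell)$, this follows from the density bounds. Otherwise it follows from $\E g_{km}(z)\ge-|z|$. So $\Psi(v)=\sum_{k,m}g_{km}(x_{km}'v)$ satisfies
\[
\E\Psi(v)\ge\varrho^2/(2\ell)-8\ell\|b\|\varrho>\ell^2\varrho\qquad\text{when }\|v\|=\varrho .
\]
Let $\Xi=\sup_{\|v\|\le\varrho}|\Psi(v)-\E\Psi(v)|$. Symmetrization and contraction, applied for each $m$ separately, give $\E\Xi\le4\varrho\sqrt{\ell r}$. Changing $Y_k$ changes $\Xi$ by at most $2\varrho\sum_m\|x_{km}\|$, and the squares of these numbers sum to at most $4\varrho^2\ell r$. For large $n$, McDiarmid's inequality gives $\Pr(\Xi>\ell^2\varrho)\le e^{-\ell^3/(8r)}\le n^{-3}$. Outside this event, the convex function $\Psi$ is positive on the sphere of radius $\varrho$ and zero at the origin. All its minimizers therefore lie inside the sphere.
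\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.rotate}]
We have $\|\Theta\|\lesssim\gamma$. Write $e=(A,B)$. The $t$-th factor changes by $\Theta'(f_t+b_t)$, and $\|\Phi^{1/2}\Theta'(f_t+b_t)\|\lesssim s$. The $i$-th loading block changes by
\[
-(\Lambda_i+A_i)\Phi^{-1/2}\cdot\Phi^{1/2}\Theta'(I+\Theta')^{-1},
\]
which has norm $\lesssim\omega_is$. Finally, $(I+\Theta)^{-1}=I+\tilde\Theta$ with $\tilde\Theta=-(I+\Theta)^{-1}\Theta$, and $\|\tilde\Theta\Phi^{1/2}\|\le2s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.conc}]
By Bernstein's inequality, each coordinate of the sum exceeds $\ell^2s$ in absolute value with probability at most $2e^{-\ell^2}$. Take a union bound. For the second claim, write $\mathcal L\xi=\sum_c\mathcal L_c\xi_c$, and use $\|\xi_c\|^2\le M$ and $\sum_c\|\mathcal L_c\|_F^2\le Mr\|\mathcal L\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.wls}]
Write $\Omega=\Omega_{3+j}$.

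(a) For $e\in\mathcal G$, the arrays $AF^{0\prime}$ and $\Lambda^0B'$ are orthogonal. Also $\sigma_r(F^0)\ge\sqrt T/2$ and $\sigma_r(\Lambda^0\Phi^{-1/2})\ge\sqrt N/2$. So $\|Xe\|_F\ge\|e\|/2$. Lemma \ref{lem.sampling} applies to $X^*e$, and \eqref{eq.X} then gives $\|(Xe)_\Omega\|_F\ge\|e\|/7$. The least squares problem thus has curvature $\gtrsim1$ on $\mathcal G$. This shows that $P_j$ is well defined and proves (a).

(b) The pairs $(A,B)$ and $(A+\Lambda^0\Theta',B-F^0\Theta)$ have the same image under $X$, and the second lies in $\mathcal G$ for a suitable $\Theta$. So $e=P_jZ$ also solves the unconstrained problem. Let $k(c)$ be the index of $c$ other than $k$. The $k$-th normal equation is
\[
\hat\cH_{jk}e_k=\sum X_{ck}'\hat W_cZ_c-\sum X_{ck}'\hat W_cX_{c,k(c)}e_{k(c)},\qquad\hat\cH_{jk}=\sum X_{ck}'\hat W_cX_{ck},
\]
where all sums are over $c\sim k$ with $c\in\Omega$.

Replacing $X$ and $\hat W$ by $X^*$ and $W$ changes $\hat\cH_{jk}$ by $\lesssim\sqrt\gamma$. The resulting matrix is a sum of independent terms with total mean $\cH_k/5$. Since $\sum_{c\sim k}x_{ck}^4\lesssim\gamma^2$, Lemma \ref{lem.conc} shows that it differs from $\cH_k/5$ by $\lesssim\gamma$. In particular, $\|\hat\cH_{jk}^{-1}\|\lesssim1$.

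The indices $k(c)$ are distinct. By Cauchy--Schwarz and (a), the second sum in the normal equation has norm
\[
\lesssim\Big(\sum_{(i,t)\sim k}\frac{\omega_i^2}{NT}\Big)^{1/2}\|e\|\lesssim\frac{d_k}{\sqrt{NT}}\|Z\|_F .
\]
Define $O_{jk}Z$ as $-\hat\cH_{jk}^{-1}$ times that sum.

(c) Use (b), together with $\sum_{c=(i,t)\sim k}x_{ck}\omega_i\lesssim d_k$ and $\|Z\|_F\lesssim\sqrt{NT}\|Z\|_\omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.run}]
Let $\mathcal F_j$ be generated by the folds and the data in $\Omega_1,\dots,\Omega_{2+j}$. Let $D$ and $\hat D$ act on arrays cell by cell, and put
\[
K_j=P_j(I-\hat D^{-1}D)X .
\]
The maps $P_1,P_2,K_1,K_2$ are $\mathcal F_1$-measurable, and $e^{j-1}$ is $\mathcal F_j$-measurable. By Theorem \ref{thm.prelim}, \eqref{eq.X} and Lemma \ref{lem.wls},
\begin{equation}\label{eq.K}
\|K_je\|\lesssim\sqrt\gamma\,\|e\|,\qquad\tn{K_je}\lesssim\sqrt\gamma\,\tn e .
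\end{equation}
Let $\xi_c^j=\psi_c^j-\E[\psi_c^j\mid\mathcal F_j]$ for $c\in\Omega_{3+j}$, and $\xi_c^j=0$ otherwise. Given $\mathcal F_j$, the cells of $\xi^j$ are independent and centered. We apply Lemma \ref{lem.conc} conditionally on $\mathcal F_j$, followed by a union bound over $k$.

\emph{The recursion.} Suppose that $e^{j-1}=(A,B)$ satisfies $\tn{e^{j-1}}\lesssim\zeta$, and write $e^0=(A^0,B^0)$. The error in the fitted quantiles is
\[
\Delta_{it}=\Lambda_i^{j-1}f_t^{j-1}-\Lambda_if_t=(Xe^{j-1})_{it}+A_ib_t-A_ib_t^0-A_i^0b_t .
\]
Each of the last three terms is $\lesssim\omega_i\gamma\zeta$. Also $\|\Delta_{it}\|\lesssim\omega_i\zeta\lesssim\gamma$, so $\|\Delta_{it}\|^2\lesssim\omega_i\gamma\zeta$. Since the densities are Lipschitz, on $\Omega_{3+j}$ we have
\[
\hat D^{-1}\psi^j=\hat D^{-1}\xi^j-\hat D^{-1}DXe^{j-1}+\mathcal R^j,\qquad\|\mathcal R^j\|_\omega\lesssim\gamma\zeta .
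\]
Now $e^j=e^{j-1}+P_j\hat D^{-1}\psi^j$ and $e^{j-1}=P_jXe^{j-1}$. Therefore
\begin{equation}\label{eq.rec}
e^j=P_j\hat D^{-1}\xi^j+K_je^{j-1}+P_j\mathcal R^j .
\end{equation}
By Lemmas \ref{lem.conc} and \ref{lem.wls}(a), every block of the first term is $\lesssim1$. Since $d_k\ge1/\zeta$, this term is $\lesssim\zeta$ in $\tn\cdot$. So are the other two, by \eqref{eq.K} and Lemma \ref{lem.wls}(c). Hence \eqref{eq.rec} and $\tn{e^j}\lesssim\zeta$ hold for $j=1$, and then for $j=2$.

\emph{The expansion.} Substituting one recursion into the other gives
\[
e^2=P_2\hat D^{-1}\xi^2+K_2P_1\hat D^{-1}\xi^1+\big(K_2K_1e^0+K_2P_1\mathcal R^1+P_2\mathcal R^2\big).
\]
The term in parentheses is $\lesssim\gamma\zeta$ in $\tn\cdot$. The map $K_2P_1\hat D^{-1}$ is $\mathcal F_1$-measurable and has operator norm $\lesssim\sqrt\gamma$. So every block of the second term is $\lesssim\sqrt\gamma$, by Lemma \ref{lem.conc}.

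By Lemma \ref{lem.wls}(b) and \eqref{eq.design}, the map $\xi\mapsto(P_2\hat D^{-1}\xi)_k$ differs by $\lesssim\sqrt\gamma$ in operator norm from
\[
\mathcal L_k\xi=5\cH_k^{-1}\sum_{c\sim k,\,c\in\Omega_5}X_{ck}^{*\prime}D_c\Gamma^{-1}\xi_c .
\]
Lemma \ref{lem.conc} gives $\|(P_2\hat D^{-1}\xi^2)_k-\mathcal L_k\xi^2\|\lesssim\sqrt\gamma$.

It remains to replace $\xi^2$ by $\psi$. Given $\mathcal F_2$, the vectors $\xi_c^2-\psi_c$, $c\in\Omega_5$, are independent and centered, with bounded entries. Their second moments are $\lesssim\gamma$, because the fitted and true quantiles differ by $\lesssim\gamma$. By \eqref{eq.design}, the summands of $\mathcal L_k(\xi^2-\psi)$ have norm $\lesssim\gamma$ and total variance $\lesssim\gamma$. Lemma \ref{lem.conc} gives $\|\mathcal L_k(\xi^2-\psi)\|\lesssim\sqrt\gamma$. Since $\mathcal L_k\psi=5\sum_{c\sim k,\,c\in\Omega_5}\phi_{ck}$, the proof is complete.
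\end{proof}

\end{document}
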